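# Approximate Reconstruction of Graphs from Sparse Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a graph on $n$ vertices is observed only through the subgraphs induced by $K$ random vertices. The vertices carry no names, so different observations cannot be pieced together directly. How large must $K$ be for the statistics of these observations to determine the graph? For exact reconstruction, $K$ must be nearly $n$. We show that if a sufficiently small fixed fraction of the adjacency matrix may be wrong, then the answer is $\Theta(\log^2 n)$.

Any two $n$-vertex graphs with the same $K$-vertex statistics become isomorphic after $O(n^2\log n/\sqrt K)$ edge changes. Conversely, there are graphs with identical statistics for $K=\Omega(\log^2 n)$ that require $\Omega(n^2)$ changes. We also show that, for $n^{-1/2}\le\varepsilon\le10^{-3}$, a single sample of $\Theta(\varepsilon^{-2}\log^2 n)$ vertices is sufficient, and in the worst case necessary, to tell apart two given graphs at edit distance $\varepsilon$. For fixed accuracy, we give a quasi-polynomial time algorithm that learns mixtures of graphs from such samples. The $\log^2 n$ threshold also holds for stochastic block models with $n$ blocks, and for metric measure spaces of unit diameter covered by $n$ small balls.

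## 1 Introduction

**Problem statement.** Rabani, Schulman and Swamy [18] asked what can be inferred from many observations, each far too brief to reveal the object observed. Their objects are coins or dice drawn from an unknown mixture and tossed $K$ times, and they call $K$ the *sampling aperture*. They showed that aggregate statistics determine a mixture of coins approximately, at an aperture that does not depend on the number of coin types. The theory was developed further in [19, 10].

In that model the outcomes have fixed names. Two dice that show the same face are known to have shown the same face. We study the aperture question when only the relations among the sampled items are visible.

A *weighted graph* consists of a finite set $V$, a probability measure $\mu$ on $V$, and a symmetric function $G:V\times V\to\{0,1\}$. An ordinary graph is the case of uniform $\mu$ and zero diagonal. A *sample of aperture $K$* is the array $(G(x_i,x_j))_{1\le i<j\le K}$, where $x_1,\dots,x_K$ are drawn independently from $\mu$ and are not disclosed. We write $S_K(G)$ for its distribution. If $\vartheta$ is a mixture of graphs, then $S_K(\vartheta)$ is the distribution obtained by first drawing $G$ from $\vartheta$.

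For an ordinary graph with a known number $n\ge K$ of vertices, $S_K(G)$ carries the same information as the *$K$-deck* of $G$. This is the multiset of isomorphism types of its induced $K$-vertex subgraphs. The equivalence is the usual inclusion–exclusion between homomorphism counts and subgraph counts [11, Chapter 5].

The reconstruction conjecture of Kelly and Ulam [7] asserts that the $(n-1)$-deck determines $G$ when $n\ge3$. Smaller decks have been studied extensively; see the survey [9]. Nýdl [15] showed that for no constant $q<1$ does the $qn$-deck determine every large graph. At small apertures, therefore, one can only hope to recover most of the edges. Our question is how small an aperture suffices for this.

**Motivation.** Surveys of small anonymous groups, motif counts, and moment methods for block models all describe a network by its statistics at a small aperture. One would like to know when such a description loses little.

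The theory of graph limits answers this for coarse structure. Borgs et al. [2, Theorem 2.7] proved that graphs with the same statistics of aperture $K$ are within $O(1/\sqrt{\log K})$ in cut distance, and Klopp and Verzelen [8] found the optimal estimation rates in that distance. The cut distance, however, does not distinguish between two independent random graphs. We ask for the edges themselves.

The same question arises in geometry. Gromov's reconstruction theorem [5] says that a metric measure space is determined by the distributions of its random $K\times K$ distance matrices, over all $K$. We determine how large a single $K$ must be for an approximate version.

**Performance measures.** Let $G,H$ be weighted graphs with vertex measures $\mu,\nu$. A *pair* $(u,w)$ consists of a vertex of $G$ and a vertex of $H$. Two pairs $(u,w)$ and $(u',w')$ *conflict* if $G(u,u')\ne H(w,w')$. Put
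$$d(G,H)=\min_\pi\ \Pr_{z,z'\sim\pi}[z\text{ and }z'\text{ conflict}],$$
where $\pi$ ranges over couplings of $\mu$ and $\nu$, and $z,z'$ are independent.

For ordinary $n$-vertex graphs, restricting $\pi$ to bijections gives the *edit distance*. This is the least fraction of the adjacency matrix that must be changed to make the graphs isomorphic. Pikhurko [17] showed that the edit distance lies between $d$ and $3d$, so we work with $d$ throughout.

Mixtures are compared in the transportation distance $\mathrm{Tran}(\vartheta,\vartheta')$, the least value of $\mathrm E\,d(G,H)$ over couplings of $\vartheta$ and $\vartheta'$. We write $\mathrm{TV}$ for total variation distance. Logarithms are natural unless marked otherwise, $n,K\ge2$, and $c,C$ denote positive absolute constants.

**Our results.** Our first theorem makes no assumption on the structure of the graphs.

**Theorem 1.1.** *(a) If $G$ and $H$ are weighted graphs with at most $n$ vertices, then*
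$$d(G,H)\cdot\big(1-\mathrm{TV}(S_K(G),S_K(H))\big)\le\frac{C\log n}{\sqrt K}.$$
*In particular, two $n$-vertex graphs with the same $K$-deck become isomorphic after $O(n^2\log n/\sqrt K)$ edge changes.*

*(b) If each of $\vartheta,\vartheta'$ is a mixture of at most $k$ weighted graphs with at most $n$ vertices, then*
$$\mathrm{Tran}(\vartheta,\vartheta')\le\mathrm{TV}(S_K(\vartheta),S_K(\vartheta'))+C\sqrt{\frac{\log^2n+\log k}{K}}.$$

A set of $O(\log n)$ random vertices already separates every two vertices whose neighborhoods differ substantially. One might therefore expect aperture $O(\log n)$ to suffice. Our main construction shows that it does not, even given the exact statistics.

**Theorem 1.2.** *For every sufficiently large $n$ there are at least $n^{c\log n}$ bipartite graphs on $n$ vertices that have the same $K$-deck for every $K\le c\log^2n$, and whose pairwise distances $d$ exceed $10^{-4}$.*

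Thus, for every fixed $\varepsilon\le10^{-4}$, the least $K$ for which the $K$-deck determines every $n$-vertex graph to within edit distance $\varepsilon$ is $\Theta(\log^2n)$.

Theorem 1.1(a) also says that one sample of aperture $O(\varepsilon^{-2}\log^2n)$ distinguishes any two given graphs at distance $\varepsilon$. This is optimal in both parameters.

**Theorem 1.3.** *For sufficiently large $n$ and $n^{-1/2}\le\varepsilon\le10^{-3}$, there are $n$-vertex graphs $G,H$ with $d(G,H)\ge\varepsilon$ such that $\mathrm{TV}(S_K(G),S_K(H))\le n^{-c}$ for every $K\le c\,\varepsilon^{-2}\log^2n$.*

The statistics in Theorem 1.3 are close, but need not be equal. We do not know the optimal dependence on $\varepsilon$ for graphs whose decks are exactly equal.

Next we give a reconstruction algorithm, by a reduction to the dice model of [18]. Its aperture has a worse dependence on $\varepsilon$. For fixed $\varepsilon$, its running time is quasi-polynomial in $n$ and $k$.

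**Theorem 1.4.** *Let $\vartheta$ be an unknown mixture of at most $k$ weighted graphs with at most $n$ vertices. There is an algorithm that gets $n$, $k$, $\varepsilon\in(0,1)$ and independent samples from $\vartheta$ of aperture $K=O(\varepsilon^{-3}\log^2n+\varepsilon^{-2}\log k)$, and outputs a mixture $\tilde\vartheta$ of weighted graphs with $\mathrm E\,\mathrm{Tran}(\vartheta,\tilde\vartheta)\le\varepsilon$. The number of samples, the running time and the output size are $\exp(O(\varepsilon^{-1}K\log n))$.*

Finally, the threshold is not special to graphs. In a *block model* $U$, the adjacency function takes values in $[0,1]$, and a sample contains each edge $ij$ independently with probability $U(x_i,x_j)$. For a compact metric space $U$ with a probability measure, a sample is the matrix of distances $U(x_i,x_j)$. In both cases put
$$d(U,W)=\inf_\pi\ \mathrm E_{(u,w),(u',w')\sim\pi}\,|U(u,u')-W(w,w')|.$$
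For metric spaces this is, up to normalization, the Gromov–Wasserstein distance of exponent 1 [12].

**Theorem 1.5.** *Suppose that $U$ and $W$ have the same distribution of samples of aperture $K$.*

*(a) If they are block models with at most $n$ blocks, then $d(U,W)\le C(\log^2n/K)^{1/4}$.*

*(b) If they are metric measure spaces of diameter at most 1, each covered by $n$ balls of radius $\eta$, then $d(U,W)\le8\eta+4(\log^2n/K)^{1/4}$.*

*In both settings, for all large $n$, there are examples with $K\ge c\log^2n$ and $d(U,W)\ge c$. In (b) these examples are $n$-point spaces.*

The closest earlier work that we know is that of Fischer and Matsliah [4]. They test whether an unknown graph is isomorphic to a known one with $\tilde O(\sqrt n)$ queries, and they show that $\Omega(\sqrt n)$ queries are necessary. Their upper bound implies that aperture $\tilde O(\sqrt n)$ suffices for our problem at fixed accuracy. They label vertices by their adjacencies to a small core set and take a union bound over the placements of that set. This device is the starting point of our upper bounds, and some polylogarithmic bound for two known graphs can presumably be extracted from it. What is new here is the exact order: the rate in Theorem 1.1 and the two lower bounds.

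**Organization.** Section 2 contains the upper bounds for graphs. Subsection 2.1 proves Theorem 1.1, and subsection 2.2 gives the algorithm. Section 3 contains the lower bounds. Section 4 treats block models and metric spaces. Each section opens with an informal account of its method. Routine proofs are in the appendices.

## 2 The Graph Problem

Call the first $t$ sampled vertices *anchors*. The *signature* of a vertex $u$ is
$$\sigma_t(u)=(G(u,x_1),\dots,G(u,x_t)).$$
Vertices with equal signatures have neighborhoods that differ on mass $O(\log n/t)$. Signatures can therefore serve as the missing names. Once the anchors are fixed, each further sampled vertex is a roll of a die whose faces are signatures.

The anchors are hidden, so we face a mixture of $n^t$ dice. Their identity accounts for only $t\log n$ units of information, and this limits the error in the signature distribution to $O(\sqrt{t\log n/K})$. Taking $t$ of order $\log n$ explains the square.

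Balancing the two errors at a single $t$ gives only the rate $(\log^2n/K)^{1/3}$. To obtain the optimal rate we use all scales at once. Mass that is matched incorrectly at scale $2t$, but correctly at scale $t$, costs only $O(\log n/t)$ per unit.

### 2.1 Proof of Theorem 1.1: identifying graphs using aperture $O(\varepsilon^{-2}\log^2n)$

We prove both parts together. Put $\Lambda=\log^2n+\log k$. Since $d\le1$, we may assume that $K\ge16\Lambda$.

Couple the two observed samples so that they coincide with the largest possible probability. Extend this to a coupling of the hidden variables $(G,x_1,\dots,x_K)$ and $(H,y_1,\dots,y_K)$. Let $\mathcal E$ be the event that the samples coincide, so that
$$\Pr[\mathcal E]=1-\mathrm{TV}(S_K(\vartheta),S_K(\vartheta')).$$
Both parts of the theorem follow from
$$\mathrm E\big[\mathbf 1_{\mathcal E}\,d(G,H)\big]\le C\sqrt{\Lambda/K}.\tag{1}$$

Write $z_i=(x_i,y_i)$. Then $\mathcal E$ says that no two of $z_1,\dots,z_K$ conflict. After applying one uniformly random permutation to the indices, we may assume that the $z_i$ are exchangeable given $(G,H)$.

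Let $\mu,\nu$ be the vertex measures of $G,H$. Signatures in $H$ are taken with respect to $y_1,\dots,y_t$. Put
$$J_t=(G,H,\mathbf 1_{\mathcal E},z_1,\dots,z_t).$$
Let $\pi_t$ be the conditional distribution of $z_K$ given $J_t$, and let $\mu_t,\nu_t$ be its marginals.

**Lemma 2.1.** *For $t\le K/2$, both $\mathrm E\,\mathrm{TV}(\mu_t,\mu)^2$ and $\mathrm E\,\mathrm{TV}(\nu_t,\nu)^2$ are at most*
$$h_t^2:=\frac{t\log n+\log2k}{K}.$$

*Proof.* Condition on $(G,x_1,\dots,x_t)$. The vertices $x_{t+1},\dots,x_K$ are then independent with distribution $\mu$. The rest of $J_t$ is $Y=(H,\mathbf 1_{\mathcal E},y_1,\dots,y_t)$, which takes at most $2kn^t$ values. By independence,
$$\sum_{i>t}I(x_i;Y\mid G,x_1,\dots,x_t)\le\log(2kn^t).$$
By exchangeability, each of the $K-t\ge K/2$ terms equals $\mathrm E\,\mathrm{KL}(\mu_t\|\mu)$. Now apply Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$. The argument for $\nu_t$ is the same. ∎

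Let $\Delta_t$ be the total variation distance between the distributions of $\sigma_t$ under $\mu$ and under $\nu$. On $\mathcal E$, the measure $\pi_t$ is supported on pairs whose two signatures agree. Hence $\Delta_t\le\mathrm{TV}(\mu_t,\mu)+\mathrm{TV}(\nu_t,\nu)$ on $\mathcal E$. Writing $\|X\|_2=(\mathrm EX^2)^{1/2}$, we get
$$\|\mathbf 1_{\mathcal E}\Delta_t\|_2\le2h_t.\tag{2}$$

Next we measure how much can be hidden behind equal signatures. Define
$$a_t=\max\Big\{\Pr_{w\sim\nu}[H(w,w')\ne H(w,w'')]\ :\ w',w''\in V(H),\ \sigma_t(w')=\sigma_t(w'')\Big\},$$
$$b_t=\max\Big\{\tfrac1K\big|\{i:z_i\text{ conflicts with }(u,w)\}\big|\ :\ u\in V(G),\ w\in V(H),\ \sigma_t(u)=\sigma_t(w)\Big\}.$$
An empty maximum is 0. Put $\rho_t=a_t+b_t$, and note that $\rho_0\le2$.

**Lemma 2.2.** *For $1\le t\le K$, both $\|a_t\|_2$ and $\|b_t\|_2$ are at most $5\log n/t$.*

Let $t_j=2^j\lceil\log n\rceil$, and let $T=t_q$ be the largest of these numbers that is at most $\sqrt K$. Our assumption on $K$ ensures that $T$ exists and that $\sqrt K/2<T\le K/2$.

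**Observation 2.3.** *There is a coupling $\pi$ of $\mu$ and $\nu$, determined by $J_T$, such that $\Pr_{(u,w)\sim\pi}[\sigma_t(u)\ne\sigma_t(w)]\le\Delta_t$ for all $t\le T$ simultaneously.*

The proofs of Lemma 2.2 and Observation 2.3 appear in Appendix A.

The *level* $\ell(z)$ of a pair $z=(u,w)$ is the largest $t\in\{0,t_0,\dots,t_q\}$ with $\sigma_t(u)=\sigma_t(w)$. Put $R=\sum_z\pi(z)\rho_{\ell(z)}$. By Observation 2.3,
$$R\le2\Delta_{t_0}+\sum_{j<q}\rho_{t_j}\Delta_{t_{j+1}}+\rho_T.\tag{3}$$

The next lemma is the main step. It matters that the error in the marginal appears squared.

**Lemma 2.4.** *On $\mathcal E$, we have $d(G,H)\le4\,\mathrm E[R\mid J_T]+\mathrm{TV}(\mu_T,\mu)^2$.*

*Proof.* Fix a value of $J_T$ for which $\mathcal E$ holds. Draw $z'=(u',w')$ from $\pi$ together with a companion $\tilde z=(\tilde u,\tilde w)$ from $\pi_T$. Couple them so that $\tilde u=u'$ with probability $1-\mathrm{TV}(\mu_T,\mu)$, and call $z'$ *covered* in that case. Independently, draw $z=(u,w)$ from $\pi$ with a companion of its own.

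Suppose that $z'$ is covered and conflicts with $z$. Since $G(u,u')=G(u,\tilde u)$, at least one of the following holds:

(i) $G(u,\tilde u)\ne H(w,\tilde w)$;

(ii) $z'$ is covered and $H(w,\tilde w)\ne H(w,w')$.

Event (i) says that $\tilde z$ conflicts with $z$. Given $J_T$, each $z_i$ with $i>T$ has distribution $\pi_T$. So, for fixed $z$, the probability of (i) is the expected fraction of these $z_i$ that conflict with $z$. As $K-T\ge K/2$, this is at most $2\,\mathrm E[b_{\ell(z)}\mid J_T]$.

In case (ii) we have $\sigma_T(\tilde w)=\sigma_T(\tilde u)=\sigma_T(u')$. Hence $\tilde w$ and $w'$ have the same signature of length $\ell(z')$. The vertex $w$ has distribution $\nu$ and is independent of $(z',\tilde z)$. So, for fixed $(z',\tilde z)$, the probability of (ii) is at most $a_{\ell(z')}$.

It follows that a conflict in which $z'$ is covered has probability at most $2\,\mathrm E[R\mid J_T]$. By symmetry, the same bound holds for a conflict in which $z$ is covered. The probability that neither is covered is $\mathrm{TV}(\mu_T,\mu)^2$. ∎

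We now prove (1). We have $h_{t_j}\le C2^{j/2}\sqrt{\Lambda/K}$. By Lemma 2.2, $\|\rho_{t_j}\|_2\le10\cdot2^{-j}$ and $\|\rho_T\|_2\le20\log n/\sqrt K$. Applying Cauchy–Schwarz to (3) and using (2),
$$\mathrm E[\mathbf 1_{\mathcal E}R]\le4h_{t_0}+20\sum_{j<q}2^{-j}h_{t_{j+1}}+\frac{20\log n}{\sqrt K}=O\big(\sqrt{\Lambda/K}\big).$$
By Lemma 2.1,
$$\mathrm E\,\mathrm{TV}(\mu_T,\mu)^2\le\frac{\log n}{\sqrt K}+\frac{\log2k}K=O\big(\sqrt{\Lambda/K}\big).$$
Lemma 2.4 now gives (1), and with it Theorem 1.1. ∎

### 2.2 Proof of Theorem 1.4: learning mixtures of graphs

We use the following fact, whose proof appears in Appendix A.

**Proposition 2.5.** *Suppose that the vertices of a weighted graph $G$ are partitioned into classes, and that any two vertices in a class have neighborhoods that differ on mass at most $a$. Write $[u]$ for the class of $u$. Then some symmetric $\{0,1\}$-valued function $\Phi$ satisfies $\Pr_{u,v\sim\mu}[G(u,v)\ne\Phi([u],[v])]\le2a$.*

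For a sufficiently large constant $C$, put
$$t=\lceil C\varepsilon^{-1}\log n\rceil,\qquad M=\lceil C\varepsilon^{-2}(t\log n+\log k)\rceil,\qquad K=t+2M.$$
Split a sample into $t$ anchors and $M$ couples $(v_j,v_j')$. The $j$th *roll* is
$$F_j=\big(\sigma_t(v_j),\ \sigma_t(v_j'),\ G(v_j,v_j')\big)\in\Omega:=\{0,1\}^t\times\{0,1\}^t\times\{0,1\}.$$
The rolls can be read from the sample. Given $G$ and the anchors, they are independent with a common distribution $p$. There are at most $kn^t$ possible dice $p$.

For a distribution $p'$ on $\Omega$, let $\mathrm{err}_{p'}(\Phi)$ be the $p'$-probability of a triple $(\alpha,\beta,e)$ with $e\ne\Phi(\alpha,\beta)$. Define a weighted graph $\Gamma(p')$ on $\{0,1\}^t$ as follows. Its vertex measure is the first marginal of $p'$. Its adjacency function is a symmetric $\Phi$ minimizing $\mathrm{err}_{p'}$, found by a majority vote on each unordered pair of signatures.

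The algorithm is as follows.

(1) Draw $\lceil C\varepsilon^{-2}|\Omega|^M\rceil$ samples, and form the empirical distribution $\tilde P$ of $F=(F_1,\dots,F_M)$.

(2) For every prefix $f=(f_1,\dots,f_{j-1})$ with $j\le M$, compute the conditional distribution $\tilde p_f$ of the next roll under $\tilde P$. Choose it arbitrarily if $f$ was not seen.

(3) Output the distribution $\tilde\vartheta$ of $\Gamma(\tilde p_{F_{<j}})$, where $F\sim\tilde P$ and $j$ is uniform in $\{1,\dots,M\}$.

The cost is $\exp(O(tM))$, as claimed. To analyze the error, let $a_t$ be as in subsection 2.1, but defined for $G$. For every $p'$,
$$d(G,\Gamma(p'))\le2a_t+4\,\mathrm{TV}(p,p').\tag{4}$$
Indeed, by Proposition 2.5 the minimum of $\mathrm{err}_p$ is at most $2a_t$. So the minimizer of $\mathrm{err}_{p'}$ has $\mathrm{err}_p\le2a_t+2\,\mathrm{TV}(p,p')$. Couple each vertex with its signature, and then correct the second marginal to that of $\Gamma(p')$. The correction changes each pair with probability at most $\mathrm{TV}(p,p')$. This proves (4).

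Let $P$ be the true distribution of $F$, and let $p_f$ denote its conditional distributions. By the chain rule,
$$\mathrm E\,\mathrm{KL}(p\,\|\,p_{F_{<j}})=\frac{I(p;F)}M\le\frac{\log(kn^t)}M.$$
Put $\eta=\mathrm{TV}(P,\tilde P)$. The sample size gives $\mathrm E\eta\le\varepsilon/\sqrt C$. For each $j$, the triangle inequality gives $\mathrm E_{F\sim P}\,\mathrm{TV}(p_{F_{<j}},\tilde p_{F_{<j}})\le2\eta$. Drawing $F$ from $P$ instead of $\tilde P$ in step (3) changes the output by at most $\eta$ in transportation distance. Hence, by (4), Lemma 2.2 and Pinsker's inequality,
$$\mathrm E\,\mathrm{Tran}(\vartheta,\tilde\vartheta)\le\frac{10\log n}t+4\sqrt{\frac{\log(kn^t)}{2M}}+9\,\mathrm E\eta\le\varepsilon.\qquad∎$$

**Remark.** The number of vertices in Theorem 1.1 can be traded for a dimension. Suppose that the neighborhoods in each of $G$ and $H$ form a set system of VC dimension at most $D$, where $D\ge1$. By Haussler's packing theorem [6], each vertex set splits into $(C/a)^D$ classes as in Proposition 2.5. Take $a=K^{-3}$. Contracting the classes changes each graph by at most $2a$ in $d$, and changes its sample by at most $1/K$ in total variation. So $S_K(G)=S_K(H)$ implies $d(G,H)=O(D\log K/\sqrt K)$, whatever the number of vertices. Since $n$-vertex graphs have dimension at most $\log_2n$, Theorem 1.2 shows that aperture $\Omega(D^2)$ is necessary.

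## 3 The Lower Bounds

Both constructions are incidence graphs between points and linear functionals over $\mathbb F_2$. A point $x$ is adjacent to a functional $f$ when $f(x)=1$. Every functional appears equally often, so a sample reveals its points only up to an invertible linear map. In dimension $\Theta(\log n)$, there are $2^{\Theta(\log^2n)}$ such maps. The logarithm of the order of a group is a classical upper bound in reconstruction problems [14, 1]. Our task is to make an aperture of that order necessary.

To obtain exactly equal decks, we encode a system of linear equations in which every small subsystem is solvable. Locally consistent parity constraints were used in this way by Cai, Fürer and Immerman [3], and by O'Donnell et al. [16] for sparse graphs that are far from isomorphic. Those constructions devote separate vertices to each variable, and the resulting graphs have only linearly many edges. Here the variables are the $m^2$ entries of a matrix acting on a space of dimension $O(m)$. This keeps all distinct neighborhoods far apart, with only $2^{O(m)}$ vertices.

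Throughout this section $n$ is large and $m=\lfloor\frac14\log_2n\rfloor$.

### 3.1 Proof of Theorem 1.2: distant graphs with identical decks

Put $N=1200m^2$. The following lemma is proved in Appendix B.

**Lemma 3.1.** *There are a constant $c_0>0$, nonzero vectors $\alpha_1,\dots,\alpha_N\in\mathbb F_2^m$, and distinct vectors $\beta_1,\dots,\beta_N\in\mathbb F_2^m$, such that any $\lfloor c_0m^2\rfloor$ of the matrices $\alpha_i\beta_i^T$ are linearly independent.*

For $s\in\mathbb F_2^N$, define a set of points in $\mathbb F_2^{2m}$ by
$$X_s=\bigcup_{i=1}^N\big\{(\beta_i,y):\ y\in\mathbb F_2^m,\ \alpha_i^Ty=s_i\big\}.$$
It has $N2^{m-1}$ points. We call $i$ the *index* of the point $(\beta_i,y)$.

The graph $G_s$ has three kinds of vertices:

- *left vertices*: $\lfloor0.9n/|X_s|\rfloor$ copies of each point of $X_s$;
- *right vertices*: $\lfloor0.1n/2^{2m}\rfloor$ copies of each linear functional on $\mathbb F_2^{2m}$;
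- enough isolated vertices to bring the total to $n$.

The left vertices have mass at least $0.89$, and the right vertices have mass at least $0.09$. These masses do not depend on $s$.

**Lemma 3.2.** *For $K\le c_0m^2$, the distribution $S_K(G_s)$ does not depend on $s$.*

*Proof.* Condition on the kind of each sampled vertex, and on the index of each sampled left vertex. The distribution of these data does not depend on $s$. Let $I$ be the set of indices that occur, so that $|I|\le K$.

Let $s'\in\mathbb F_2^N$. By Lemma 3.1, there is a matrix $A\in\mathbb F_2^{m\times m}$ with
$$\alpha_i^TA\beta_i=s_i+s_i'\qquad\text{for all }i\in I.$$
Consider the invertible linear map $g(\beta,y)=(\beta,y+A\beta)$. For each $i\in I$, it carries the points of index $i$ in $X_s$ bijectively to the points of index $i$ in $X_{s'}$.

Replace every sampled point $x$ by $gx$, and every sampled functional $f$ by $f\circ g^{-1}$. No adjacency changes, and the functionals remain independent and uniform. The result is a sample from $G_{s'}$ under the same conditioning. ∎

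It remains to show that many of these graphs are far apart. We do this by counting. By the Gilbert–Varshamov bound, there is a code $\mathcal C\subseteq\mathbb F_2^N$ of relative distance at least $1/4$ and size at least $2^{N/6}=2^{200m^2}$. Put $\varepsilon_0=10^{-4}$.

**Lemma 3.3.** *For every $n$-vertex graph $H$, at most $2^{100m^2}$ words $s\in\mathcal C$ satisfy $d(G_s,H)\le\varepsilon_0$.*

*Proof.* We assign to each such $s$ a short list, and show that different words get different lists.

Let $\pi$ be a coupling that witnesses $d(G_s,H)\le\varepsilon_0$. Put $t=16m$. Draw $t$ independent pairs from $\pi$, conditioned on the first entry being a right vertex. This gives a list $(f_1,w_1),\dots,(f_t,w_t)$ in which the $f_j$ are independent uniform functionals. Consider two properties of the list.

(i) For every $x\ne0$, we have $f_j(x)=1$ for more than $t/4$ values of $j$.

(ii) On average over $z\sim\pi$, the fraction of the $t$ drawn pairs that conflict with $z$ is at most $24\varepsilon_0$.

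By Hoeffding's inequality, (i) fails with probability at most $2^{2m}e^{-t/8}<1/4$. The average in (ii) has expectation at most $\varepsilon_0/0.09<12\varepsilon_0$, so (ii) fails with probability at most $1/2$. Assign to $s$ a list with both properties.

The list defines a map $\mathrm{dec}:V(H)\to\mathbb F_2^{2m}$. It sends $w$ to the point $x$ for which $(f_j(x))_j$ is nearest to $(H(w,w_j))_j$ in Hamming distance, with ties broken by a fixed rule. Let $\xi$ be the distribution of $\mathrm{dec}(w)$ for a uniform vertex $w$. It depends only on $H$ and the list.

By (ii) and Markov's inequality, outside a set of $\pi$-mass $192\varepsilon_0$, a pair $(u,w)$ conflicts with at most $t/8$ of the drawn pairs. If $(u,w)$ is such a pair and $u$ is a copy of the point $x$, then (i) gives $\mathrm{dec}(w)=x$. Therefore
$$\xi(Y)\ge0.89\,\frac{|Y|}{|X_s|}-192\varepsilon_0\qquad\text{for every }Y\subseteq X_s.$$

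Suppose that distinct words $s,s'\in\mathcal C$ get the same list. The $\beta_i$ are distinct, so at least a quarter of $X_{s'}$ lies outside $X_s$. Then
$$1\ge\xi(X_s)+\xi(X_{s'}\setminus X_s)\ge\tfrac54\cdot0.89-384\varepsilon_0>1,$$
a contradiction.

Since $n<2^{4m+4}$, the number of lists is at most $(2^{2m}n)^{16m}\le2^{100m^2}$. ∎

By Lemma 3.3, we can greedily select $2^{100m^2}=n^{\Omega(\log n)}$ words of $\mathcal C$ whose graphs are pairwise more than $\varepsilon_0$ apart. By Lemma 3.2, these graphs have the same $K$-deck for every $K\le c_0m^2$. This proves Theorem 1.2. ∎

### 3.2 Proof of Theorem 1.3: the dependence on the accuracy

We perturb the multiplicities of the points, and bound the effect by the standard second moment method for mixtures. The perturbation is supplied by the next lemma, which is proved in Appendix B.

**Lemma 3.4.** *There is a function $\psi:\mathbb F_2^m\to\{-1,1\}$ of mean zero such that $\kappa(g):=\mathrm E_x[\psi(x)\psi(gx)]$ satisfies $|\kappa(g)|\le3\cdot2^{-m/4}$ for all but a $4\cdot2^{-m^2/2}$ fraction of $g\in GL_m(\mathbb F_2)$.*

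Put $L=\lfloor n/2^{m+1}\rfloor$. Since $\varepsilon L\ge1$, we can choose $\gamma\in[50\varepsilon,51\varepsilon]$ such that $\gamma L$ is an integer. The graph $G$ has $L$ copies of each point of $\mathbb F_2^m$ and $L$ copies of each functional, padded to $n$ vertices with isolated ones. The graph $H$ is the same, except that the point $x$ has $(1+\gamma\psi(x))L$ copies. In both graphs, the points and the functionals each have total mass $\lambda=2^mL/n\in[0.49,0.5]$.

*The samples are close.* The observed array is a function of the *types* of the sampled vertices, where a type is a point, a functional, or the symbol "padding". Let $\bar\mu$ be the type distribution of $G$. For $g\in GL_m(\mathbb F_2)$, obtain $\bar\nu_g$ from $\bar\mu$ by multiplying the mass of each point $x$ by $1+\gamma\psi(gx)$.

The substitution $x\mapsto gx$, $f\mapsto f\circ g^{-1}$ shows that $K$ types drawn from $\bar\nu_g$ produce an array with distribution $S_K(H)$, for every $g$. It therefore suffices to compare $\mathrm E_g\bar\nu_g^{\otimes K}$ with $\bar\mu^{\otimes K}$. As $\psi$ has mean zero,
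$$1+\chi^2\big(\mathrm E_g\bar\nu_g^{\otimes K}\,\big\|\,\bar\mu^{\otimes K}\big)=\mathrm E_g\big(1+\lambda\gamma^2\kappa(g)\big)^K\le\exp\big(3K\gamma^22^{-m/4}\big)+4\cdot2^{-m^2/2}e^{K\gamma^2}.$$
For $K\le m^2/(4\gamma^2)$, the right side is $1+2^{-\Omega(m)}$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the samples are $n^{-c}$-close.

*The graphs are far apart.* Call two vertices *twins* if they have the same neighborhood. In each graph there is one twin class for each nonzero point, one for each nonzero functional, and one class of isolated vertices. Two non-twins have neighborhoods that differ on at least half of the points or half of the functionals. So they differ on mass at least $(1-\gamma)\lambda/2>1/5$.

Let $\pi$ be an optimal coupling. Call a pair *good* if it conflicts with a $\pi$-random pair with probability at most $1/10$. The pairs that are not good have mass at most $10\,d(G,H)$.

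If $(u,w)$ and $(u',w')$ are good and $u,u'$ are twins, then the neighborhoods of $w$ and $w'$ differ on mass at most $1/5$. So $w,w'$ are twins. The converse holds as well. Hence the good pairs define a partial matching between the twin classes of $G$ and those of $H$.

At least $2^{m-1}-1$ classes of $H$ have mass $(1+\gamma)L/n$. All classes of $G$ but one have mass $L/n$. So the pairs that are not good have mass at least $(2^{m-1}-2)\gamma L/n\ge\gamma/5$. It follows that $d(G,H)\ge\gamma/50\ge\varepsilon$. ∎

## 4 Proof of Theorem 1.5

With noisy edges or rounded distances, signatures no longer agree exactly. We replace them with a known fact: conditioning on a few members of an exchangeable sequence makes the next few nearly independent. This is the pinning, or correlation rounding, argument of Montanari [13] and of Raghavendra and Tan [20]. We combine it with the control of the marginals from Lemma 2.1.

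**Lemma 4.1.** *Let $\mu,\nu$ be probability measures on sets $X,Y$ of size at most $n$, and let $D:(X\times Y)^2\to[0,1]$. Let $z_i=(x_i,y_i)$, $1\le i\le K$, be any coupling of $\mu^{\otimes K}$ and $\nu^{\otimes K}$. Then some coupling $\pi$ of $\mu$ and $\nu$ satisfies*
$$\mathrm E_{z,z'\sim\pi}D(z,z')\le\frac1{K(K-1)}\sum_{i\ne j}\mathrm E\,D(z_i,z_j)+8\Big(\frac{\log^2n}{16K}\Big)^{1/4}.$$

*Proof.* The last term equals $4(\log^2n/K)^{1/4}$. It exceeds 1 when $K<100$, so assume $K\ge100$. After a random permutation, we may assume that the $z_i$ are exchangeable.

Let $e_t$ be the conditional entropy of $z_{t+1}$ given $z_1,\dots,z_t$. Then $2\log n\ge e_0\ge e_1\ge\dots\ge0$. Put $T=\lceil\sqrt K/4\rceil$. Some $t<T$ satisfies $e_t-e_{t+1}\le2\log n/T$.

Let $\pi_t$ be the conditional distribution of $z_{t+1}$ given $z_1,\dots,z_t$. The difference $e_t-e_{t+1}$ is the conditional mutual information of $z_{t+1}$ and $z_{t+2}$. So Pinsker's inequality gives
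$$\mathrm E\,\mathrm E_{z,z'\sim\pi_t}D(z,z')\le\mathrm E\,D(z_1,z_2)+\sqrt{\log n/T}.$$

Apply the proof of Lemma 2.1 with $Y=(y_1,\dots,y_t)$. It shows that each marginal of $\pi_t$ is within expected total variation distance $\sqrt{t\log n/K}$ of the correct one. Correcting both marginals in both pairs adds at most $4\sqrt{t\log n/K}$ to the expected cost.

Since $t\le\sqrt K/4\le T$, each of the two error terms is at most $2(\log^2n/K)^{1/4}$. Some value of $z_1,\dots,z_t$ does at least as well as the average. ∎

*Block models.* Couple the hidden blocks $x$ and $y$ so that the two models produce the same observed graph $A$. Let $\varsigma_{ij}$ be the sign of $U(x_i,x_j)-W(y_i,y_j)$. Then
$$\sum_{i<j}|U(x_i,x_j)-W(y_i,y_j)|=\sum_{i<j}\varsigma_{ij}\big(U(x_i,x_j)-A_{ij}\big)+\sum_{i<j}\varsigma_{ij}\big(A_{ij}-W(y_i,y_j)\big).$$
Given $x$, the variables $U(x_i,x_j)-A_{ij}$ are independent and centered, and each lies in an interval of length 1. Also, given $x$, there are at most $n^K$ possible arrays $\varsigma$. By Hoeffding's maximal inequality, the first sum on the right has expectation at most $\big(\frac12\binom K2K\log n\big)^{1/2}$. Conditioning on $y$ gives the same bound for the second sum.

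The expected average of the terms on the left is therefore at most $2\sqrt{\log n/(K-1)}$. Lemma 4.1, together with $d\le1$, gives (a).

*Metric spaces.* Couple the samples so that the distance matrices coincide. Move each point to the center of a covering ball that contains it. Corresponding distances now differ by at most $4\eta$. Apply Lemma 4.1 to the two finite spaces of centers. Each of them is within distance $2\eta$ of the original space, which gives (b).

*Tightness.* The graphs of Theorem 1.2 are block models with $n$ blocks. To turn such a graph into a metric space, put adjacent vertices at distance $1/2$ and other distinct vertices at distance 1. The $K$-deck determines the distribution of the distance matrix. Every conflict contributes a difference of $1/2$. So the spaces have identical samples and are at distance at least $10^{-4}/2$. ∎

## A Proofs from Section 2

*Proof of Lemma 2.2.* Given $H$, the anchors $y_1,\dots,y_t$ are independent with distribution $\nu$. Two vertices whose neighborhoods differ on mass more than $r$ have equal signatures with probability at most $e^{-rt}$. So $\Pr[a_t>r]\le n^2e^{-rt}$.

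For $b_t$, condition on $G$, $H$ and the multiset $\{z_1,\dots,z_K\}$. The order of the $z_i$ is then uniformly random. We have $\sigma_t(u)=\sigma_t(w)$ exactly when $(u,w)$ conflicts with none of $z_1,\dots,z_t$. If $(u,w)$ conflicts with more than an $r$ fraction of the multiset, this has probability at most $e^{-rt}$. So $\Pr[b_t>r]\le n^2e^{-rt}$ as well.

Thus both variables are stochastically dominated by $(2\log n+Z)/t$, where $Z$ is exponential with mean 1. Their $L_2$ norms are at most $(2\log n+\sqrt2)/t\le5\log n/t$. ∎

*Proof of Observation 2.3.* We use the usual greedy transport on a tree. For $t=T,T-1,\dots,0$ in turn, and for each value of $\sigma_t$, match as much as possible of the remaining $\mu$-mass and $\nu$-mass with that signature.

By the end of stage $t$, equal amounts have been removed from the two sides of every $\sigma_t$-class, and one side of every class is exhausted. The unmatched $\mu$-mass is therefore exactly $\Delta_t$. All mass matched so far has equal $\sigma_t$-signatures. Stage 0 matches everything that is left. ∎

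*Proof of Proposition 2.5.* Draw $u,v$ independently from $\mu$. Draw $\tilde u$ and $\tilde v$ independently from $\mu$ conditioned on $[u]$ and on $[v]$, respectively.

The vertex $v$ has distribution $\mu$ and is independent of $(u,\tilde u)$, so $\Pr[G(u,v)\ne G(\tilde u,v)]\le a$. The vertex $\tilde u$ has distribution $\mu$ and is independent of $(v,\tilde v)$, so $\Pr[G(\tilde u,v)\ne G(\tilde u,\tilde v)]\le a$.

Given the two classes, $G(u,v)$ and $G(\tilde u,\tilde v)$ are independent bits with a common mean $\theta$. They differ with probability $2\theta(1-\theta)\ge\min\{\theta,1-\theta\}$. So the majority rule errs with probability at most $2a$. ∎

## B Proofs from Section 3

*Proof of Lemma 3.1.* Choose all $\alpha_i,\beta_i$ independently and uniformly. Fix a nonempty set $I$ of indices, and put $r=\min\{|I|,m\}$. We claim that
$$\Pr\Big[\sum_{i\in I}\alpha_i\beta_i^T=0\Big]\le2^{-mr/5}.$$

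Given the $\beta_i$, the $m$ rows of the sum are independent and uniform in the span of $\{\beta_i:i\in I\}$. If this span has dimension at least $r/2$, the sum vanishes with probability at most $2^{-mr/2}$.

Otherwise, more than $r/2$ of the first $r$ vectors $\beta_i$, $i\in I$, lie in the span of their predecessors, and that span has dimension less than $m/2$. Each such event has conditional probability at most $2^{-m/2}$. So this case has probability at most $2^r2^{-mr/4}$. The claim follows for large $m$.

Put $K_0=\lfloor c_0m^2\rfloor$. The probability that some nonempty set of at most $K_0$ of the matrices sums to zero is at most
$$\sum_{r=1}^mN^r2^{-mr/5}+\Big(\frac{eN}{K_0}\Big)^{K_0}2^{-m^2/5}.$$
This tends to 0 if $c_0$ is so small that $c_0\log_2(1200e/c_0)\le1/10$. Two of the $\beta_i$ coincide with probability at most $N^22^{-m}$. So a suitable choice exists. Linear independence forces every $\alpha_i$ to be nonzero. ∎

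*Proof of Lemma 3.4.* Fix a nonzero $v\in\mathbb F_2^m$. Choose $\psi$ uniformly subject to $\psi(x+v)=-\psi(x)$ for all $x$. Then $\psi$ has mean zero and is determined by $2^{m-1}$ independent signs.

Suppose that $g-\mathrm{Id}$ has rank at least $m/4$. The product $\psi(x)\psi(gx)$ has expectation zero unless $gx-x\in\{0,v\}$. Hence $|\mathrm E\,\kappa(g)|\le2\cdot2^{-m/4}$.

Changing one sign affects at most four of these products, so it changes $\kappa(g)$ by at most $8\cdot2^{-m}$. By McDiarmid's inequality,
$$\Pr\big[|\kappa(g)-\mathrm E\,\kappa(g)|>2^{-m/4}\big]\le2\exp\big(-2^{m/2}/16\big).$$
A union bound over at most $2^{m^2}$ matrices gives one $\psi$ with $|\kappa(g)|\le3\cdot2^{-m/4}$ for all such $g$.

Every matrix of rank less than $m/4$ is the product of an $m\times\lfloor m/4\rfloor$ matrix and an $\lfloor m/4\rfloor\times m$ matrix. So there are at most $2^{m^2/2}$ remaining matrices $g$. Since $|GL_m(\mathbb F_2)|\ge2^{m^2}/4$, the lemma follows. ∎
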